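# Inference in Multiply Sectioned Bayesian Networks: The Cost of Direction-Independent Triangulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much clusters must grow when agents in a multiply sectioned Bayesian network use one runtime structure for both directions of communication. Let $w$ be the size of the largest cluster in the best direction-dependent structure, the double-linked junction forest. With two agents, the best linked junction forest needs clusters of size $\Theta(w^2)$ in the worst case. With three agents, one cluster may have to hold a quarter of all variables although $w\le3$. The cause is a requirement on linkage trees that exact inference does not need. Once it is dropped, the worst case is $\Theta(kw^2)$ for any number of agents with at most $k$ neighbors each. Measured against centralized inference, our bounds agree in the leading constant $2/3$. The same construction shows that the constant in Harvey and Wood's bound on the treewidth of line graphs is optimal.**

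## I. Introduction

Multiply sectioned Bayesian networks (MSBNs) [16] let cooperating agents reason exactly about a domain of which each knows only a part. Two runtime structures are available. The *linked junction forest* (LJF) [11], [12], [13] gives each agent one junction tree (JT) and each interface one linkage tree, used in both directions. The *double-linked junction forest* (DLJF) [14], [15] triangulates each subdomain separately for each outgoing message.

Xiang and Jensen [14] observed that the second approach can produce smaller clusters. Xiang, Jensen and Chen [15] measured a 7.6-fold speedup over product-based inference with LJF on their largest network, and attributed it to direction-dependent triangulation. To our knowledge, nobody has asked how large the structural difference can be, or how much of it is unavoidable for a structure that ignores direction. We answer both questions.

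Call the size of the largest cluster the *width* of a structure. Let $w$ be the least width of a DLJF, and let every agent have at most $k$ adjacent agents.

1. The least width of an LJF is not bounded by any function of $w$, even for a hidden Markov model shared by three agents.
2. Product-based inference remains exact if linkage trees reflect the separations of the network instead of those of the local JTs. We call the resulting structure a *hosted junction forest* (HJF). Agents can turn a DLJF into an HJF of width at most $kw^2$ in one pass over the hypertree.
3. The worst-case least width of an HJF lies between $\frac12kw^2-O(kw)$ and $\frac23kw^2+w$. For two agents the same holds for LJFs.
4. Let $t$ be the width needed for centralized inference, and let $s$ be the largest number of variables tied together by summing out a connected hidden part of the network. The worst-case least width of an HJF is $(\frac23+o(1))kts$ as $t,s\to\infty$.

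Several of our tools come from elsewhere. Replacing a hidden component by its boundary is known for a single set of retained variables, notably from work on counting query answers [2]. Harvey and Wood [3] used this idea, with balanced base nodes, to bound the treewidth of line graphs, and we borrow their balancing step. Quadratic growth for one line graph, that of $K_{n,n}$, is due to Lucena [7]. Our lower bounds start from the bramble of crosses in a grid [10]. The new points are the treatment of all interfaces at once, with no dependence on the number of agents, and a three-armed construction that matches the constant $2/3$. Harvey and Wood had conjectured that their constant could be lowered.

All our lower bounds concern cluster size. They bound the tables of product-based inference. They do not bound the running time of lazy inference, which may avoid building a table over a whole cluster.

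Section II reviews the two structures, and Section III shows that LJFs can be very wide. Section IV introduces HJFs, Section V constructs them, and Section VI gives lower bounds. Section VII compares the structures, and Section VIII concludes.

## II. Overview of Runtime Structures

### A. Junction Trees and Marginal Graphs

A JT over a set $X$ is a tree whose nodes carry subsets of $X$, called clusters, such that the nodes containing any one variable form a nonempty subtree. Redundant and empty clusters are allowed. A JT *covers* a graph if each link lies in a cluster. The *graph of* a JT links every two variables that share a cluster. The least width of a JT covering a graph is its treewidth plus one. We use two standard facts.

- **(J1)** If $S$ is connected in a covered graph, the nodes whose clusters meet $S$ form a subtree. Every separator inside this subtree meets $S$.
- **(J2)** Pairwise intersecting subtrees have a common node. In particular, every complete set of a covered graph lies in a cluster.

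Let $G$ be a graph and $X$ a set of its variables. An *$X$-component* is a connected component $C$ of $G-X$. Its *boundary* $\partial C$ is its set of neighbors in $X$. The *marginal graph* $G^X$ is the subgraph $G[X]$ with every boundary completed. Thus two variables are adjacent in $G^X$ iff a path in $G$ joins them with no inner variable in $X$. If $G$ is connected, so is $G^X$. We write $f^{\downarrow X}$ for the marginal of a function $f$ onto $X$.

- **(M1)** If $Y\subseteq X$, then $(G^X)^Y=G^Y$. The $Y$-components of $G^X$ are the nonempty sets $C\cap X$, where $C$ is a $Y$-component of $G$, and the boundaries are the same.
- **(M2)** If $f$ is a product of functions on complete sets of $G$, then $f^{\downarrow X}$ is a product of functions on complete sets of $G^X$.

Fact (M1) follows from the description by paths. For (M2), note that a complete set meets at most one $X$-component, and sum out each component separately.

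### B. MSBNs and Double-Linked Junction Forests

An MSBN has agents $A_i$ with subdomains $N_i$, which are the clusters of a JT called the hypertree. Each family of the network lies in a subdomain. The hyperlink $e$ between $A_i$ and $A_j$ carries the nonempty d-sepset $I_e=N_i\cap N_j$. From now on $G$ is the moral graph of the whole network. We assume that $G$ is connected and has a link, and that there are at least two agents. Variables have at least two states, and an observation is a function of one variable multiplied into the model.

Every $I_e$-component lies on one side of $e$. In a DLJF, $A_i$ takes $G[N_i]$, adds the fill-ins from all neighbors except $A_j$, and eliminates $N_i\setminus I_e$. The cliques of the result are the clusters of its *message junction forest* (JF) toward $A_j$. The fill-ins on $I_e$ are sent to $A_j$.

By [9, Lemma 4] and induction with (M1), these fill-ins complete the boundaries of the $I_e$-components on the side of $A_i$. Hence $G[I_e]$ with the fill-ins of both directions is $G^{I_e}$. Likewise $G[N_i]$ with all incoming fill-ins is $G^{N_i}$, and the *inference JT* of $A_i$ covers this graph. The width of a DLJF is the size of the largest cluster in any message JF or inference JT.

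We use the following parameters:

- $k$: the largest number of agents adjacent to one agent.
- $t$: the least width of a JT covering $G$.
- $s$: the largest size of a boundary of an $I_e$-component, over all $e$ (taken as 1 if there is none).
- $w$: the least width of a DLJF.

*Proposition 1:* We have $t\le w$ and $s\le w-1$.

*Proof:* Root the hypertree. From the leaves inward, eliminate the variables that each agent does not share with its parent, in the order of its message JF. Finish with the order of the root's inference JT.

Fill-ins from elsewhere can affect an agent only by joining variables shared with its parent. So each variable has the same neighbors at its elimination as in the local elimination, and there are at most $w-1$ of them. This gives $t\le w$.

Given an $I_e$-component $C$, take as root the end of $e$ on the opposite side. The last variable of $C$ to be eliminated then has neighbor set $\partial C$. □

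### C. Linked Junction Forests

*Definition 1:* A *linked structure* consists of a JT $T_i$ over $N_i$ covering $G[N_i]$ for each agent, and a JT $L_e$ over $I_e$ for each hyperlink. Each cluster of $L_e$, called a *linkage*, must lie in a cluster, called its *host*, at each end of $e$. The structure is an *LJF* if every $L_e$ expresses the same separations within $I_e$ as the JTs at both ends of $e$. We write $\ell$ for the least width of an LJF.

These are the properties of linkage trees listed in [15, Section III]. Let $H_i$ be the graph of $T_i$. The last condition says that the graph of $L_e$ is $H_i^{I_e}$ at each end of $e$. Since linkages have hosts, an LJF satisfies

$$\text{graph of }L_e\;=\;H_i[I_e]\;=\;H_i^{I_e}.\tag{1}$$

The second equality is the collapsibility condition of [1].

*Proposition 2:* In an LJF, $L_e$ covers $G^{I_e}$ and $T_i$ covers $G^{N_i}$.

*Proof:* We show that $L_e$ covers the fill-ins from $A_i$ to $A_j$, by induction on the number of agents on the side of $A_i$. The fill-ins that $A_i$ receives from its other neighbors lie in linkages, hence in $H_i$. So $H_i$ contains the graph from which $A_i$ eliminates $N_i\setminus I_e$. By (1), $L_e$ covers the marginal of that graph on $I_e$, which consists of $G[I_e]$ and the outgoing fill-ins. Both claims follow. □

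## III. Large Clusters in Linked Junction Forests

We begin with an example. Take a hidden Markov model with states $x_1,\dots,x_{2m}$ and sensors $y_1,\dots,y_{2m}$, where $m\ge2$. Agent $A_0$ holds the states. Agent $A_1$ holds the odd states and their sensors, and $A_2$ holds the even ones. The hypertree is $A_1-A_0-A_2$.

Each $G^{N_i}$ is a tree, and each variable eliminated for a message has at most two neighbors. Hence $w\le3$. In an LJF, however, (1) forces links between consecutive odd states in $H_0$. These links connect all odd states while avoiding the even ones. Applying (1) again, the even states must form a complete set. Theorem 1 shows that this happens whenever an agent has two disjoint d-sepsets.

*Theorem 1:* Let an agent have disjoint d-sepsets $I$ and $J$. In every LJF, one cluster of this agent contains every variable of $J$ that can be reached from $I$ by a path in $G$ avoiding the rest of $J$. In particular, $\ell$ is at least the maximum number of disjoint paths from $I$ to $J$.

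*Proof:* Let $N$ be the agent's subdomain and $H$ the graph of its JT. By Proposition 2, $H$ contains the connected graph $G^N$. So $H^I$ is connected, and by (1) so is $H[I]$. Therefore $I$ lies in a single $J$-component $K$ of $H$.

The set $\partial K$ is complete in $H^J=H[J]$, so it lies in a cluster. A path as in the statement gives a path in $G^N\subseteq H$ with the same ends that also avoids the rest of $J$. Its last variable therefore belongs to $\partial K$. □

*Corollary 1:* For every $m\ge2$ there is an MSBN with three agents and $4m$ binary variables such that $w\le3$ and $\ell\ge m$.

## IV. Inference with Hosted Junction Forests

### A. Runtime Structure

The large cluster in the example is unnecessary. Let $T_0$ be the chain of clusters $\{x_r,x_{r+1},x_{r+2}\}$. Let each linkage tree be the chain of pairs $\{x_r,x_{r+2}\}$ of the appropriate parity. Every linkage has a host, and each linkage tree represents its d-sepset exactly, because alternate states form a Markov chain. Condition (1) fails only on account of links of $H_0$ that are not in the network.

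*Definition 2:* A *hosted junction forest* is a linked structure in which each $L_e$ covers $G^{I_e}$. We write $h$ for the least width of an HJF.

In an HJF, $T_i$ covers $G^{N_i}$, since it hosts all incoming fill-ins. Proposition 3 shows that the condition in Definition 2 cannot be weakened if linkage trees are to hold the belief on their d-sepsets.

*Proposition 3:* A JT $L$ over $I_e$ covers $G^{I_e}$ iff, for all probability tables and observations, the posterior on $I_e$ is a product of functions on clusters of $L$.

*Proof:* One direction follows from (M2) and (J2). For the other, let $x,y$ be adjacent in $G^{I_e}$ but in no common cluster. The factorization would make them independent given $R=I_e\setminus\{x,y\}$ under every posterior.

Give every variable a new binary child, and let $O$ be the set of these children. The ancestral set of $O$ is the whole network, and $R\cup O$ does not separate $x$ from $y$ in its moral graph. By the moralization criterion [6], $R\cup O$ does not d-separate them. By completeness of d-separation for discrete networks [8], some tables make them dependent given $R$ and some value of $O$. That value defines observations contradicting the independence. □

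Proposition 4 places HJFs between the two known structures.

*Proposition 4:* We have $w\le h\le\ell$. For two agents, $h=\ell$.

*Proof:* Proposition 2 gives $h\le\ell$. Take an HJF of width $h$, and let $K$ be an $I_e$-component of $G^{N_i}$. The set $\partial K$ lies in a linkage, hence in a cluster of $T_i$. Restrict $T_i$ to $K\cup\partial K$, root it at that cluster, and call the result the *piece* of $K$.

Eliminating $K$ from the leaves of its piece inward creates only cliques inside clusters. Cliques inside $I_e$ lie in linkages. So every message JF can have width at most $h$. Since $T_i$ covers $G^{N_i}$, so can every inference JT. Thus $w\le h$.

For two agents, replace $T_i$ by a copy of $L_e$, and attach the root of each piece to a linkage containing its boundary. This is a JT covering $G[N_i]$ that satisfies (1), and no cluster has grown. □

### B. Product-Based Inference

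The algorithm of [11] runs on an HJF as follows. Root each $L_e$, and let $S_Q$ be the separator between linkage $Q$ and its parent. Each linkage stores a potential $b_Q$, initially 1. Let $B_i$ be the belief represented by $T_i$, initially the product of the tables and observations of $A_i$. We set $0/0=0$.

*Algorithm 1—AbsorbThroughHosts:* To pass a message from $A_i$ to $A_j$:

(1) $A_i$ makes $T_i$ consistent by local propagation.

(2) For each linkage $Q$, $A_i$ obtains $b'_Q=B_i^{\downarrow Q}/B_i^{\downarrow S_Q}$ from the host and sends it. The root linkage has no denominator.

(3) $A_j$ multiplies the host of $Q$ by $b'_Q/b_Q$, and $b'_Q$ replaces $b_Q$.

*Theorem 2:* Let the observations have positive probability. After an inward and an outward round of AbsorbThroughHosts in an HJF, each $B_i$ is proportional to the exact posterior on $N_i$. The same holds for later communications following new observations.

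*Proof:* We show by induction that each step is a step of Hugin propagation [4] on the hypertree, with $\prod_Q b_Q$ as the separator potential. Hugin propagation is exact, so this suffices.

If all earlier steps were such steps, the sender's belief is the marginal of a product of tables and observations. In the first inward round, these are the ones on the sender's side. In an outward round, they are all of them. In a later inward round, only the new observations on the other side are missing.

By (M2), $B_i^{\downarrow I_e}$ is therefore a product of functions on linkages. A nonnegative function that factorizes over the clusters of a JT equals the product of its cluster marginals divided by its separator marginals [5]. Hence $\prod_Q b'_Q=B_i^{\downarrow I_e}$.

An entry of $b_Q$ vanishes only where the previous marginal on $Q$ vanished. The new marginal vanishes there too, since factors have only been added. So step (3) multiplies $B_j$ by the ratio of the new separator potential to the old one, as required. □

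## V. Constructing Hosted Junction Forests

Each local JT must host all the linkage trees of its agent, and each linkage tree must suit two agents. Both constructions below achieve this by deriving the structures from a common tree.

### A. Cooperative Construction

A *sketch* is a tree whose nodes carry collections of *items*, each item being a set of variables. We write $U(z)$ for the union of the items at node $z$.

Let $Q$ be a complete set of $G^{N_i}$, and let $e$ be a hyperlink at $A_i$. The *image* of $Q$ under $e$ is $Q$ itself if $Q\subseteq I_e$. Otherwise it is the boundary of the $I_e$-component of $G^{N_i}$ that contains $Q\setminus I_e$. Agent $A_i$ can compute images locally.

*Algorithm 2—DistributeSketch:* Given a DLJF of width $w$, root the hypertree. From the root outward, each agent $A_i$ does the following:

(1) If it is the root, it takes its inference JT as its sketch, with each variable as a singleton item.

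(2) Otherwise it receives a sketch over the d-sepset $I$ with its parent. For each $I$-component $K$ of $G^{N_i}$, the elimination order of its message JF toward the parent gives a JT over $K\cup\partial K$ with a cluster containing $\partial K$. It attaches this JT, with singleton items, through that cluster to a received node $z$ with $\partial K\subseteq U(z)$.

(3) For each hyperlink $e$ to a child, it sends a copy of its sketch with every item replaced by its image under $e$. The unions in this copy are the linkages of $L_e$.

(4) It forms $T_i$ by placing at each node the union of the items there and of all their images.

Each message consists of a tree and of sets of variables from the d-sepset. No private variable is named.

*Theorem 3:* DistributeSketch produces an HJF of width at most $kw^2$.

*Proof:* We show that after step (1) or (2), the sketch of $A_i$ has three properties.

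- (a) Each node has at most $w$ items.
- (b) The unions form a JT covering $G^{N_i}$.
- (c) Each item is a singleton or the boundary of an $N_i$-component of $G$ on the parent's side.

These hold at the root. Assume them for $A_i$, and let $e$ lead to a child $A_j$. By (c), items are complete in $G^{N_i}$, so their images are defined. Completeness also shows that the union of the images at $z$ is

$$(U(z)\cap I_e)\;\cup\;\bigcup\{\partial K:\ K\text{ is an }I_e\text{-component of }G^{N_i}\text{ meeting }U(z)\}.$$

Fix $x\in I_e$. It occurs at the nodes with $x\in U(z)$, and at the nodes meeting some $K$ with $x\in\partial K$. By (J1), the nodes meeting such a $K$ form a subtree. This subtree contains a node with $x\in U(z)$, since $x$ is adjacent to $K$. Hence $L_e$ is a JT, and by (M1) it covers $G^{I_e}$.

It follows that the attachments in step (2) are possible for $A_j$, and that they give (a) and (b).

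For (c), first consider an item $\partial C\subseteq I_e$. Then $C$ is itself an $I_e$-component on the side of $A_i$. An item not contained in $I_e$ has as its image the boundary of such a component, by (M1). These components are $N_j$-components, so (c) holds for $A_j$.

The subtrees in which $x$ occurs in the images all contain the subtree in which $x\in U(z)$. So $T_i$ is a JT. It hosts the linkages toward the parent and toward every child.

By Proposition 1, every item and every image has at most $w-1$ variables. An item and its images therefore contribute at most $1+k(w-1)$ variables at the root. Elsewhere there are at most $k-1$ children, and they contribute at most $k(w-1)$. With (a), the bound follows. □

The proofs of Proposition 1 and Theorem 3 apply to the width of any given DLJF, so the agents need not find an optimal one.

### B. A Sharper Bound

A centralized construction saves a third, by the balancing step of [3].

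*Theorem 4:* Every MSBN satisfies

$$h\le\tfrac23kts+t+\tfrac13s\le\tfrac23kw^2+w.$$

*Proof:* Take a JT of width $t$ covering $G$. For each hyperlink $e$, each $I_e$-component $C$ and each $x\in\partial C$, choose a neighbor $y\in C$ of $x$. Attach a new leaf $\{x,y\}$ to an original node containing both, and call it an *anchor* of $(e,C)$. Then split nodes into copies until the tree has maximum degree at most three.

Next we give each pair $(e,C)$ a *base*. Let $q=|\partial C|$. If $q=1$, the base is the anchor. If $q\ge2$, some edge of the tree has at most $2q/3$ of the anchors of $(e,C)$ on each side. Otherwise, direct every edge toward its side with more than $2q/3$ of them, and take a sink. The sink is not a leaf, so it is not an anchor. Each of its at most three branches holds fewer than $q/3$ anchors, which is impossible.

Subdivide the balanced edge by a new node carrying its separator, and let this node be the base. Different pairs receive different nodes. The edge lies between two anchors of $(e,C)$, so the base meets $C$ by (J1).

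Let $D(z)$ be the cluster at node $z$ of the final JT. For each anchor $\{x,y\}$ of $(e,C)$, *route* $x$ along the path from the anchor to the base. Define

$$L_e(z)=(D(z)\cap I_e)\cup\{x:\ x\text{ is routed through }z\text{ for }e\},$$

$$T_i(z)=(D(z)\cap N_i)\cup\bigcup_{e\text{ at }A_i}L_e(z).$$

Each route of $x$ starts at a node that already contains $x$, so these are JTs. The linkage at the base of $(e,C)$ contains $\partial C$, so $L_e$ covers $G^{I_e}$. The cluster $T_i(z)$ hosts $L_e(z)$. We thus have an HJF.

By (J1), the routes of $(e,C)$ use only nodes that meet $C$. For each $e$, at most $t$ components meet $D(z)$. Each routes at most $2s/3$ variables through $z$, unless $z$ is its base, in which case it routes at most $s$. A node is the base of at most one pair. This proves the first inequality, and Proposition 1 gives the second. □

## VI. Lower Bounds

### A. Tracks and Windows

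An *$M$-arm* in a graph consists of $M$ disjoint connected sets, called *tracks*, and $2M$ disjoint connected sets, called *windows*, such that every window meets every track.

*Proposition 5:* (i) Every JT covering a graph with an $M$-arm has width at least $M$.

(ii) Suppose a graph has three $M$-arms whose $3M$ tracks are disjoint. Suppose the tracks can be grouped into $M$ triples, with one track from each arm, such that any two tracks of a triple are joined by a link. Then every JT covering the graph has width at least $2M$.

*Proof:* Assume that all clusters have fewer than $2M$ variables, since otherwise both claims hold. In one arm, the unions of a track and a window are connected and pairwise intersecting. By (J1) and (J2), some cluster meets all these unions. It misses some window, so it meets every track. This proves (i).

For (ii), let $z_1,z_2,z_3$ be such nodes for the three arms. Let $z$ be the node that lies on all three paths between pairs of them. Consider a triple $P_1,P_2,P_3$. For $\alpha\ne\beta$, the set $P_\alpha\cup P_\beta$ is connected and meets the clusters at $z_\alpha$ and $z_\beta$. By (J1), it meets the cluster at $z$.

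That cluster therefore meets at least two tracks of every triple. So it has at least $2M$ variables, a contradiction. □

### B. A Family of MSBNs

Fix $k\ge1$, $p\ge2$, $a\ge1$ and $d\in\{1,3\}$, and put $M=kpa$. We first build an undirected graph $\Gamma$.

A *bead* consists of two *layers* of $a$ variables each, and a *knot* adjacent to all $2a$ of them. A *strand* has a central *joint* $u_0$, from which $d$ arms extend. Each arm is a sequence

$$u_0,\ \text{bead }1,\ u_1,\ \text{bead }2,\ u_2,\ \dots,\ \text{bead }2Mk,\ u_{2Mk}.$$

The joint $u_{\lambda-1}$ is adjacent to all of the first layer of bead $\lambda$, and $u_\lambda$ to all of its second layer. Bead $\lambda$ has the *color* $j\in\{1,\dots,k\}$ with $j\equiv\lambda\pmod k$.

The graph $\Gamma$ consists of $p$ strands, together with *ties*. For each arm and each $\omega=1,\dots,2M$, one tie is adjacent to the joint $u_{\omega k}$ of that arm in every strand.

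To obtain a Bayesian network, make all variables of $\Gamma$ binary roots, and give the two ends of each link a common binary child, called a *sensor*. The moral graph $G$ is $\Gamma$ with a triangle added on each link.

The hypertree is a star with center $A_0$ and leaves $A_1,\dots,A_k$. The d-sepset $I_j$ of $A_j$ consists of all ties and all layers of color $j$. The knots of color $j$ are private to $A_j$, and the joints are private to $A_0$. Each link has exactly one end that is a knot or a joint, and its sensor is private to the owner of that end. All shared variables are roots, so this is an MSBN.

Sensors aside, the $I_j$-components are as follows.

- A knot of color $j$. Its boundary is the two layers of its bead.
- The part of a strand between consecutive beads of color $j$, or beyond the last one. It contains exactly one joint adjacent to a tie. Its boundary is that tie and at most two layers.
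- The part of a strand around $u_0$. Its boundary is $d$ layers, one in each arm.

Hence $s\le\max(2a+1,da)$.

*Proposition 6:* This MSBN has $t\le p+1$. If $d=1$, then $h\ge M$. If $d=3$, then $h\ge2M$.

*Proof:* For the bound on $t$, start with the cluster of all $p$ central joints. Sweep along each arm, keeping one current joint or knot per strand and advancing one strand at a time. This gives clusters of size $p+1$. Each tie joins the $p$ joints adjacent to it in one more cluster. Each layer variable joins its two neighbors in a cluster of size three, and so does each sensor.

In any HJF, $T_0$ covers the union of $G^{N_0}$ and all the graphs $G^{I_j}$. We find $M$-arms in this union.

Fix an arm, a strand, a color $j$ and an index $b\le a$. The $b$-th variables of all layers of color $j$ form a path in $G^{I_j}$. These paths are $M$ disjoint tracks.

Window $\omega$ consists of tie $\omega$ and, in all strands, the layers of bead $\lambda$ and the joint $u_\lambda$ for $(\omega-1)k<\lambda\le\omega k$. It is connected in $G^{N_0}$, where the two layers of a bead form a complete set. It contains the layers of one bead of every color in every strand, so it meets every track.

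If $d=3$, the three tracks with the same strand, color and index begin in the boundary of the same central component. They are therefore pairwise joined by links. Proposition 5 now applies. □

Theorem 5 matches the first bound of Theorem 4 up to lower-order terms.

*Theorem 5:* For all $k\ge1$ and $t_0,s_0\ge3$, there is an MSBN with $k+1$ agents, $t\le t_0$ and $s\le s_0$ such that

$$h\ge2k(t_0-1)\lfloor s_0/3\rfloor.$$

*Proof:* Take $d=3$, $p=t_0-1$ and $a=\lfloor s_0/3\rfloor$ in Proposition 6. □

Theorem 6 gives the comparison with the DLJF.

*Theorem 6:* For all $k\ge1$ and $w_0\ge5$, there is an MSBN with $k+1$ agents and $w\le w_0$ such that

$$h\ge k(w_0-2)\lfloor (w_0-3)/2\rfloor.$$

*Proof:* Take $d=1$, $p=w_0-2$ and $a=\lfloor(w_0-3)/2\rfloor$. By Proposition 6, it suffices to build a DLJF of width at most $\max(p+2,2a+3)$. Sensors are always eliminated first, in clusters of size three.

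For the inference JT of $A_0$, sweep over joints and ties as before, with width $p+1$. The two layers of each bead join its two adjacent joints in a cluster of size $2a+2$.

For the inference JT of $A_j$, sweep over the knots of color $j$. While the strands advance from their $\omega$-th knots to the next ones, keep tie $\omega$ in the clusters. These clusters have size at most $p+2$. Each boundary on the side of $A_0$ joins the one or two knots adjacent to it in a cluster of size at most $2a+3$.

For the message from $A_j$ to $A_0$, eliminating a knot creates a clique of size $2a+1$.

For the message from $A_0$ to $A_j$, first eliminate the layers of other colors. Each clique lies within the layers of one bead and its two joints. Then eliminate the joints in order along each strand. A joint is then adjacent to at most one layer behind it, one tie, and either the next joint or one layer ahead. All these cliques have size at most $2a+2$.

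Finally, a clique of a message graph inside $I_j$ is complete in the graph covered by the receiver's inference JT. It therefore obeys the bounds already given. □

### C. Line Graphs

Harvey and Wood [3, Theorem 1.3] proved that a graph of treewidth $p$ and maximum degree $\Delta$ has a line graph of treewidth at most

$$\tfrac23(p+1)\Delta+\tfrac13p^2+\tfrac13\Delta-1.$$

Their examples attain the constant $1/2$, and they conjectured that the bound can be improved [3, Conjecture 5.2]. Corollary 2 shows that the constant $2/3$ cannot be lowered.

*Corollary 2:* For every $p\ge2$ and every multiple $\Delta\ge p$ of three, there is a simple graph of treewidth at most $p$ and maximum degree $\Delta$ whose line graph has treewidth at least $\frac23p\Delta-1$.

*Proof:* Take $\Gamma$ with $k=1$, $d=3$ and $a=\Delta/3$. Its maximum degree is $3a$, and its treewidth is at most $p$ by Proposition 6.

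Replace each track by the set of links incident with its variables. These links form a path in $\Gamma$ starting at a central joint, and different tracks give disjoint sets. Replace each window by the set of links spanned by the window together with the knots of its beads.

In the line graph these sets form three $pa$-arms. The three tracks of a triple start at the same joint, so they are pairwise joined by links. Proposition 5(ii) gives width at least $2pa$. □

## VII. Comparison of the Structures

Table I collects the bounds. The first row uses Proposition 4 with $k=1$.

**TABLE I. Worst-case least width, given DLJF width at most $w$**

| Structure | Agents | Lower bound | Upper bound |
|---|---|---|---|
| LJF | two | $\frac12w^2-O(w)$ | $\frac23w^2+w$ |
| LJF | three or more | unbounded | none |
| HJF | any number, at most $k$ neighbors each | $\frac12kw^2-O(kw)$ | $\frac23kw^2+w$ |

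For binary variables, Theorems 2 and 3 give exact product-based inference with one JT per agent and tables of at most $2^{kw^2}$ entries. For fixed $k$ and $w$, this size does not depend on the number of agents or variables. In the example of Section III, every LJF needs a table of at least $2^m$ entries, while an HJF needs eight.

The quadratic loss comes from undirected linkages rather than from keeping one JT per agent. With directed linkages, an agent can discard its message JFs. To sum out a component $K$, it restricts its inference JT to $K$ and adds $\partial K$ to every cluster. By Proposition 1, the tables then involve fewer than $2w$ variables.

## VIII. Conclusion

The advantage of direction-dependent triangulation over the LJF has two parts. One is unbounded and avoidable: it arises because linkage trees must reproduce the separations of already triangulated local graphs. Hosted junction forests remove this part and keep product-based inference exact. The other part is unavoidable for any linked structure whose linkage trees represent the beliefs on their d-sepsets. It raises the width from $w$ to $\Theta(kw^2)$ in the worst case.

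In terms of $t$ and $s$, the leading constant is exactly $2/3$. In terms of $w$ alone, we have placed it between $1/2$ and $2/3$ but have not determined it. How HJFs perform on networks arising in practice remains to be measured.
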